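# Nonexistence of Wasserstein steepest descent for infinitely deep and wide ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-field ResNet is a probability measure on pairs (depth, weight). Barboni, Peyré and Vialard train it by steepest descent for the conditional Optimal Transport distance, which keeps each neuron in its layer. We ask what steepest descent becomes for the ordinary Wasserstein distance, which lets neurons change layers. We show that the first-order expansion of the risk then contains an area term, made of Lie brackets of the features, which the formal gradient misses. If the depth marginal is free, this leads to a classification: every curve of maximal slope is the conditional gradient flow, and one exists exactly when the brackets, paired with the adjoint variable, vanish within layers along that flow. If the marginal is kept uniform, neurons can migrate, but no curve of maximal slope exists when their preferred orders form a cycle. In particular, for tanh residuals with weights uniform in a centered box and positive initial risk, neither problem has a solution on any time interval. Finally, the formal Wasserstein gradient flow equation is uniquely solvable for a dense set of initializations, and the unique continuous extension of its solution map is the conditional flow.

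*Keywords:* Residual neural networks, conditional Optimal Transport, curves of maximal slope, Lie brackets, ill-posedness.

## 1 Introduction

Wasserstein gradient flows are the standard description of the training of wide shallow networks. For infinitely deep residual networks, a neuron is specified by a weight $\omega$ and a depth $s$, and two geometries have been proposed. Lu et al. [Lu+20] use the Wasserstein distance in both variables. Barboni, Peyré and Vialard [BPV24] use the conditional distance, which only transports weights within layers. They choose it because it matches back-propagation, and they prove that the resulting flow is well posed and is a curve of maximal slope of the risk.

This leaves the impression that the two geometries give two training dynamics, of which one is closer to practice. We examine that impression:

> *Is conditioning only a modeling choice, or is it needed for steepest descent to exist?*

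The difficulty can be seen by counting orders. Rearranging neurons within depth intervals of length $h$ costs $O(h)$ in Wasserstein distance. Each interval then contributes a Lie bracket of size $h^2$ to the output, and there are $1/h$ intervals. Thus arbitrarily fine rearrangements change the risk at first order. We will see that they increase its slope, although no absolutely continuous curve can exploit them on a set of times of positive measure.

**Notations.** We write $z=(s,\omega)\in[0,1]\times\Omega$, with $\Omega=\mathbb R^q$. The distance $W_2$ and the gradient $\nabla=(\partial_s,\nabla_\omega)$ refer to the Euclidean structure of $\mathbb R^{1+q}$. The cost of a coupling $\gamma$ is $\|\gamma\|=(\int|z-z'|^2d\gamma)^{1/2}$. The bracket of two vector fields is $[f,g]=Dg\,f-Df\,g$. Constants $C$ may change from line to line.

### 1.1 Mean-field NODEs

We fix data $(x^i,y^i)_{1\le i\le N}$ with $x^i\in\mathbb R^n$, a feature map $\phi:\Omega\times\mathbb R^n\to\mathbb R^n$ and a loss $\ell\ge0$. The following is assumed throughout.

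**Assumption 1.** The maps $\phi$ and $\ell$ are smooth, and $|\phi(\omega,x)|\le C(1+|x|)(1+|\omega|^2)$. For $x$ in any bounded set, $|D_x\phi|\le C(1+|\omega|^2)$ and $|D_\omega\phi|\le C(1+|\omega|)$.

**Parameter sets.** For $R\ge1$, let $\mathcal M_R$ be the set of probability measures on $[0,1]\times\bar B(0,R)$ whose depth marginal has a density bounded by $R$. Set $\mathcal M=\bigcup_R\mathcal M_R$. The subsets where this marginal is the Lebesgue measure are $\mathcal M_R^{\rm Leb}$ and $\mathcal M^{\rm Leb}$. The latter consists of the compactly supported parameters of [BPV24].

We write $d\mu=d\mu^s(\omega)\,ds$ and call the finite measure $\mu^s$ a *layer*. A parameter has *width one* if $\mu^s=\delta_{\theta(s)}$ for some function $\theta$.

**Forward and backward equations.** Let $f_\omega$ be the vector field on $(\mathbb R^n)^N$ that acts by $\phi(\omega,\cdot)$ on each block, and let $F^s_\mu=\int f_\omega\,d\mu^s$. The state and the adjoint variable solve
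$$\dot x_\mu=F_\mu^s(x_\mu),\qquad \dot p_\mu=-DF^s_\mu(x_\mu)^\top p_\mu,$$
with $x_\mu^i(0)=x^i$ and $p^i_\mu(1)=\frac1N\nabla_x\ell(x_\mu^i(1),y^i)$. The risk and its first variation are
$$L(\mu)=\frac1N\sum_i\ell(x^i_\mu(1),y^i),\qquad V_\mu(s,\omega)=\langle p_\mu(s),f_\omega(x_\mu(s))\rangle .$$
By Grönwall's lemma,
$$|x_\mu|+|p_\mu|\le C,\qquad|\nabla_\omega V_\mu|\le C(1+|\omega|),\tag{1}$$
where $C$ depends on $\mu$ only through a bound on its second moment. We abbreviate $\|\nabla V_\mu\|=\|\nabla V_\mu\|_{L^2(\mu)}$, and likewise for $\nabla_\omega V_\mu$.

**The order of two neurons.** Our central object is the antisymmetric form
$$\beta_\mu^s(f,g)=\langle p_\mu(s),[f,g](x_\mu(s))\rangle,\qquad\beta^s_\mu(\omega,\omega')=\beta_\mu^s(f_\omega,f_{\omega'}).$$
When $\beta_\mu^s(\omega,\omega')>0$, the risk is lower if $\omega$ is applied just after $\omega'$ than just before it. Differentiating $V_\mu$ gives, for a.e. $s$,
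$$v_\mu(s,\omega):=-\partial_sV_\mu(s,\omega)=\int\beta^s_\mu(\omega,\omega')\,d\mu^s(\omega'),\qquad\int v_\mu\,d\mu^s=0.\tag{2}$$

**Definition 1.1.** A parameter $\mu\in\mathcal M$ is *neutral* if $\beta^s_\mu=0$ on $(\operatorname{supp}\mu^s)^2$ for a.e. $s$. A parameter $\mu\in\mathcal M^{\rm Leb}$ is:

- *transitive* if $\beta^s_\mu(\omega,\omega')=v_\mu(s,\omega)-v_\mu(s,\omega')$ on $(\operatorname{supp}\mu^s)^2$ for a.e. $s$;
- *cyclic* if, for a set of $s$ of positive measure, $\operatorname{supp}\mu^s$ contains points $\omega_1,\dots,\omega_k,\omega_{k+1}=\omega_1$ with $\beta_\mu^s(\omega_j,\omega_{j+1})>0$ for every $j$.

Parameters of width one are neutral. Those with at most two neurons per layer are transitive.

### 1.2 Training with and without conditioning

**The conditional flow.** The conditional distance is $d(\mu,\nu)^2=\int_0^1W_2(\mu^s,\nu^s)^2ds$. Its gradient flow equation is
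$$\partial_t\mu_t=\operatorname{div}_\omega(\mu_t\nabla_\omega V_{\mu_t}).\tag{C}$$
By [BPV24, §§2.2, 3.2–3.4], it has a unique solution, which we denote by $\mathsf S_t\mu_0$. This solution is the image of $\mu_0$ under the characteristic flow $(s,\omega)\mapsto(s,\Theta_t(s,\omega))$, and it satisfies $\frac d{dt}L(\mu_t)=-\|\nabla_\omega V_{\mu_t}\|^2$.

The additional growth conditions in those results hold if $\phi$ vanishes for large $\omega$. This is no restriction when $\mu_0\in\mathcal M_R^{\rm Leb}$. Indeed, $d(\mu_t,\mu_0)^2\le tL(\mu_0)$ and (1) bound the supports on $[0,T]$ in terms of $R$ and $T$. The bound is uniform over smooth cut-offs $\chi(\omega/K)\phi$ with $K$ large, so such a cut-off has no effect.

**The unconditioned flow.** Steepest descent for $W_2$ can be posed with a free marginal, in $\mathcal X=\mathcal M$, or with a fixed one, in $\mathcal X=\mathcal M^{\rm Leb}$. As in [BPV24], we use the local slope
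$$|\partial L|_{\mathcal X}(\mu)=\limsup_{\nu\in\mathcal X,\ W_2(\mu,\nu)\to0}\frac{(L(\mu)-L(\nu))^+}{W_2(\mu,\nu)} .$$

**Definition 1.2** ([AGS08, Def. 1.3.2]). Let $T>0$. An absolutely continuous curve $(\mu_t)_{t\in[0,T]}$ in $(\mathcal X,W_2)$, with metric speed $|\mu_t'|$, is a *curve of maximal slope in $\mathcal X$* if $L(\mu_t)$ is non-increasing and
$$\tfrac d{dt}L(\mu_t)\le-\tfrac12|\mu_t'|^2-\tfrac12|\partial L|^2_{\mathcal X}(\mu_t)\quad\text{for a.e. }t .$$

One may also ignore the slope and work with the formal equation, which is that of [Lu+20].

**Definition 1.3.** A *weak solution* is a narrowly continuous curve $(\mu_t)_{t\in[0,T]}$, contained in some $\mathcal M_R$, such that in distributions on $(0,T)\times\mathbb R^{1+q}$
$$\partial_t\mu_t=\operatorname{div}(\mu_t\nabla V_{\mu_t}).\tag{W}$$

By (2), the net flux through each depth is zero. Hence (W) preserves the depth marginal without being constrained to.

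### 1.3 Related works and contributions

**Layer-wise training.** Equation (C) is studied in [DCLW22, BPV24]. The conditional framework has since been extended to Transformers [BHFP26] and to moment constraints [Han26]. Chizat [Chi25] shows that randomly initialized ResNets of any width approach the same mean-field dynamics as their depth grows. Theorem 3.6(i) below is a deterministic counterpart of that phenomenon. In all these works, neurons stay in their layers.

**Transport in depth.** The closest work is [Lu+20], where (W) motivates an algorithm that reorders residual blocks. Under a standing Lipschitz bound on the dependence of layers on depth, that paper gives a $W_2$-Lipschitz estimate for the output and a semiconvexity statement [Lu+20, Thm. 3.5]. Such a bound excludes the rearrangements used here, and Remark 2.5 shows what is lost without it.

**Oscillating controls and sorting.** That fast oscillations generate Lie brackets is classical [SL91]. The integration by parts in Proposition 2.2 is Goh's transformation [Goh66]. The relation between two-phase Wasserstein descent and Burgers' equation, which underlies Example 3.5, is due to Otto [Ott99]; see also [GO13]. The distinction between transitive and cyclic comparisons comes from ranking theory [JLYY11]. The proof of Theorem 3.4 is inspired by the mutual blocking of species in the ABC model [EKKM98].

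**Contributions.** In Section 2 we determine exactly when the slope equals the norm of the formal gradient (Theorem 2.4). Section 3 gives three consequences.

- In $\mathcal M$, the only possible curve of maximal slope is the conditional flow. It is one if and only if it stays neutral (Theorem 3.3).
- In $\mathcal M^{\rm Leb}$, no curve of maximal slope starts from a cyclic parameter (Theorem 3.4). No regularity in depth is assumed.
- The conditional flow is the unique continuous extension of the solution map of (W) from a dense set. Every other weak solution is unstable (Theorem 3.6 and Corollary 3.7).

In Section 4 we verify these obstructions for single hidden layer (SHL) residuals, for every dataset with distinct inputs and positive initial risk.

## 2 The risk in the Wasserstein geometry

### 2.1 First-order expansion

Fix $R$ and a ball $\mathcal O$ containing all the trajectories $x_\mu$, $\mu\in\mathcal M_R$. Let $\mathcal H$ be a Hilbert–Sobolev space of vector fields on $\mathcal O$ that embeds in $C^2(\bar{\mathcal O})$. The map $\omega\mapsto f_\omega\in\mathcal H$ is smooth, and the forms $\beta_\mu^s$ are uniformly bounded on $\mathcal H$. Set
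$$X_\mu(r)=\int_0^rF_\mu^s\,ds\in\mathcal H .$$
Given $\mu,\nu\in\mathcal M_R$, we write $Y=X_\nu-X_\mu$ and $W=W_2(\mu,\nu)$. Constants may depend on $R$.

**Lemma 2.1.** *We have $\|Y\|_{L^2(0,1;\mathcal H)}+\|Y(1)\|\le CW$ and $\|Y\|_\infty\le CW^{2/3}$. Moreover,*
$$|x_\nu(s)-x_\mu(s)|+|p_\nu(s)-p_\mu(s)|\le C(\|Y(s)\|+W).$$
*In particular, $L$ is Lipschitz on $\mathcal M_R$, and $\beta_\mu^s(\omega,\omega')$ is jointly continuous in $\mu\in\mathcal M_R$, $s$, $\omega$ and $\omega'$.*

*Proof.* Let $\gamma$ be an optimal coupling. For $g\in L^2(0,1)$, with uncentered maximal function $g^*$, the Hardy–Littlewood inequality gives
$$\int\Big|\int_s^{s'}g(r)\,dr\Big|\,d\gamma\le\int|s-s'|\,g^*(s)\,d\gamma\le CW\|g\|_{L^2}.\tag{3}$$
Let $m(r)$ be the $\gamma$-mass of the pairs for which $r$ lies between $s$ and $s'$. By (3) and duality, $\|m\|_{L^2}\le CW$. Since
$$Y(r)=\int(\mathbf 1_{s'\le r}f_{\omega'}-\mathbf 1_{s\le r}f_\omega)\,d\gamma,$$
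we have $\|Y(r)\|\le C(W+m(r))$ and $\|Y(1)\|\le CW$. Also, $Y$ is $C$-Lipschitz and $Y(0)=0$, so $\|Y\|_\infty^3\le C\|Y\|_{L^2}^2$.

Write $x=x_\mu$, $p=p_\mu$, $\delta=x_\nu-x$ and $\pi=p_\nu-p$. Introduce
$$\alpha(s)=Y(s)(x(s)),\qquad a(s)=DY(s)(x(s))^\top p(s).$$
Both are $O(\|Y(s)\|)$. With $Y'=F_\nu^s-F_\mu^s$, they satisfy
$$\dot\alpha=Y'(x)+O(\|Y(s)\|),\qquad\dot a=DY'(x)^\top p+O(\|Y(s)\|).\tag{4}$$
On the other hand, $\dot\delta=Y'(x)+O(|\delta|)$ and $\dot\pi=-DY'(x)^\top p+O(|\delta|+|\pi|)$. Therefore
$$|\dot\delta-\dot\alpha|\le C(|\delta-\alpha|+\|Y(s)\|),\qquad|\dot\pi+\dot a|\le C(|\pi+a|+|\delta|+\|Y(s)\|).\tag{5}$$
Grönwall's lemma from $s=0$ gives $|\delta-\alpha|\le CW$. It follows that $|\pi(1)+a(1)|\le CW$, and Grönwall's lemma from $s=1$ gives $|\pi+a|\le CW$. ∎

**Proposition 2.2.** *Fix $\mu\in\mathcal M_R$. If $\gamma$ couples $\mu$ with $\nu\in\mathcal M_R$, then as $\|\gamma\|\to0$,*
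$$L(\nu)-L(\mu)=\int\langle\nabla V_\mu(z),z'-z\rangle\,d\gamma+Q_\mu(\nu)+o(\|\gamma\|),\qquad Q_\mu(\nu):=\frac12\int_0^1\beta^s_\mu(Y,Y')\,ds .$$

*Proof.* Keep the previous notations and let $\varepsilon=\|Y\|_\infty$. By (5), $\delta$, $\delta-\alpha$ and $\dot\delta-\dot\alpha$ are $O(\varepsilon)$. Taylor's formula and (4) give
$$L(\nu)-L(\mu)=\langle p(1),\delta(1)\rangle+O(\varepsilon^2),\qquad\tfrac d{ds}\langle p,\delta\rangle=\langle p,Y'(x)\rangle+\langle\dot a,\delta\rangle+O(\varepsilon^2).$$
The integral of $\langle p,Y'(x)\rangle$ is $\int V_\mu\,d(\nu-\mu)$. Integrating by parts twice and using (4),
$$\int\langle\dot a,\delta\rangle=\int\langle\dot a,\alpha\rangle+O(\varepsilon^2)=\frac12\int\big(\langle\dot a,\alpha\rangle-\langle a,\dot\alpha\rangle\big)+O(\varepsilon^2)=Q_\mu(\nu)+O(\varepsilon^2).$$
By Lemma 2.1, $\varepsilon^2\le C\|\gamma\|^{4/3}$.

It remains to linearize $V_\mu$. This function is Lipschitz on $[0,1]\times\bar B(0,R)$. It is differentiable at $(s,\omega)$ whenever $x$ and $p$ are differentiable at $s$, hence $\mu$-a.e. Its Taylor remainder is thus at most $|z'-z|\,\kappa(z,|z'-z|)$, where $\kappa$ is bounded and $\kappa(z,h)\downarrow0$ as $h\downarrow0$ for $\mu$-a.e. $z$. For every $h>0$,
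$$\int\kappa(z,|z'-z|)^2d\gamma\le\int\kappa(z,h)^2d\mu+C\|\gamma\|^2/h^2 .$$
The Cauchy–Schwarz inequality concludes. ∎

We will also use the invariance of the risk under changes of the depth variable. For $\nu\in\mathcal M$, set $c_\nu(r)=\nu\{s\le r\}$, and let $\hat\nu\in\mathcal M^{\rm Leb}$ be the image of $\nu$ under $(s,\omega)\mapsto(c_\nu(s),\omega)$. The integral form of the forward equation gives $x_\nu=x_{\hat\nu}\circ c_\nu$. Moreover, $c_\nu$ is the optimal map from the depth marginal $\nu^{\rm depth}$ to the Lebesgue measure. Hence
$$L(\hat\nu)=L(\nu),\qquad\int|c_\nu(s)-s|^2d\nu=W_2(\nu^{\rm depth},{\rm Leb})^2=\|c_\nu-{\rm id}\|^2_{L^2(0,1)}.\tag{6}$$
The last equality follows from $\int_0^1(c_\nu-{\rm id})^2(c_\nu'-1)\,ds=0$.

### 2.2 The local slope

The next result combines a descent along the formal gradient with an oscillation that exploits $Q_\mu$. The gains add up, while the two displacements are asymptotically orthogonal.

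For a function $g$ of $(s,\omega)$, write $\bar g(s)=\int g\,d\mu^s$. If $g=(g_1,g_2)$ has values in $\mathbb R^2$, set
$$G_j(s)=\int g_j(s,\omega)f_\omega\,d\mu^s(\omega),\qquad B_\mu(g)=\int_0^1\beta^s_\mu(G_1(s),G_2(s))\,ds .$$

**Proposition 2.3.** *Let $\mu\in\mathcal X$ and let $g$ be Borel with $|g|\le1/2$. If $\mathcal X=\mathcal M^{\rm Leb}$, assume also that $\bar g=0$. Then*
$$|\partial L|^2_{\mathcal X}(\mu)\ge\|\nabla V_\mu\|^2+2B_\mu(g)^2 .$$

*Proof.* **Part 1: the competitors.** We first take simple functions $\xi=(\xi^0,\xi^1)\in\mathbb R\times\Omega$ and $g$ that vanish near $s=0$ and $s=1$. We require $|g|\le1/2$ but put no condition on $\bar g$. Let $(E_k)$ be a finite partition on whose pieces they take the values $\xi_k$ and $g_k$.

Fix $\tau>0$. For small $h>0$, put $\lambda=\tau h$, $e=(\cos,\sin)$ and
$$\psi_k(r)=r-h\xi^0_k+\lambda\,g_k\cdot e(r/\lambda),\qquad\text{so that}\qquad\psi_k'(r)=1+g_k\cdot e'(r/\lambda)\in[\tfrac12,\tfrac32].$$
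Define $T_h(s,\omega)=(\psi_k^{-1}(s),\omega+h\xi^1_k)$ on $E_k$, and $\nu_h=(T_h)_\#\mu$. Since the partition is finite, these measures lie in a common $\mathcal M_R$.

Let $A$ be a bounded, compactly supported measurable function on $\mathbb R$, with real or $\mathcal H$ values. As $h\to0$,
$$A\circ\psi_k\to A,\qquad\frac1h\int_r^{\psi_k(r)}(A(s)-A(r))\,ds\to0\qquad\text{in }L^2(dr).\tag{7}$$
Indeed, this is clear for continuous $A$, and the operators involved are uniformly bounded on $L^2$. We also use that $P(\cdot/\lambda)$ converges weakly-$*$ to the mean of $P$ when $P$ is continuous and periodic.

**Part 2: the displacement.** We have $(T_h-{\rm id})/h=\xi-\tau(\zeta_h,0)$, where $\zeta_h=g_k\cdot e(\psi_k^{-1}(s)/\lambda)$ on $E_k$. Let $\varphi$ be bounded and Borel, and let $A(s)=\int\mathbf 1_{E_k}\varphi\,d\mu^s$. For $j=1,2$,
$$\int_{E_k}\varphi\,\zeta_h^j\,d\mu=\int A(\psi_k(r))\,\big[(g_k\cdot e)^j(1+g_k\cdot e')\big](r/\lambda)\,dr .$$
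The expression in square brackets has mean $0$ for $j=1$ and $|g_k|^2/2\le1/8$ for $j=2$. Thus $\zeta_h\rightharpoonup0$ in $L^2(\mu)$, and
$$\|T_h-{\rm id}\|_{L^2(\mu)}\le h\big(\|\xi\|_{L^2(\mu)}^2+\tau^2/8\big)^{1/2}+o(h).\tag{8}$$

**Part 3: the area term.** Define $F_k^h(s)=\int\mathbf 1_{E_k}f_{\omega+h\xi_k^1}\,d\mu^s$, extended by zero outside $[0,1]$. Then
$$X_{\nu_h}(r)=\sum_k\int_0^{\psi_k(r)}F_k^h(s)\,ds,\qquad F_k^h=F_k^0+hH_k+O(h^2),$$
with $H_k$ bounded. By (7), the function $Y_h=X_{\nu_h}-X_\mu$ satisfies, in $L^2(0,1;\mathcal H)$,
$$\begin{aligned}Y_h/h&=Z+\tau\big(G_1\cos(r/\lambda)+G_2\sin(r/\lambda)\big)+o(1),\\ Y_h'&=-G_1\sin(r/\lambda)+G_2\cos(r/\lambda)+o(1).\end{aligned}$$
Here $Z(r)=\sum_k\big(\int_0^rH_k-\xi_k^0F_k^0(r)\big)$ does not depend on $h$. Averaging and antisymmetry give $Q_\mu(\nu_h)/h\to\frac\tau2B_\mu(g)$. By Proposition 2.2 and Part 2,
$$L(\nu_h)-L(\mu)=h\Big(\langle\nabla V_\mu,\xi\rangle_{L^2(\mu)}+\frac\tau2B_\mu(g)\Big)+o(h).\tag{9}$$

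**Part 4: optimization.** If $\mathcal X=\mathcal M^{\rm Leb}$, we replace $\nu_h$ by $\hat\nu_h$, which has the same risk. The computation of Part 3 with $1$ in place of $f_\omega$ gives
$$(c_{\nu_h}-{\rm id})/h=-\overline{\xi^0}+\tau\,\bar g\cdot e(r/\lambda)+o(1)\quad\text{in }L^2 .$$
By (6), the replacement adds at most $h\mathcal E+o(h)$ to the distance, where $\mathcal E=\|\overline{\xi^0}\|_{L^2}+\tau\|\bar g\|_{L^2}$. If $\mathcal X=\mathcal M$, set $\mathcal E=0$.

We may assume the slope is finite. Then (8) and (9) yield
$$-\langle\nabla V_\mu,\xi\rangle_{L^2(\mu)}-\frac\tau2B_\mu(g)\le|\partial L|_{\mathcal X}(\mu)\Big[\big(\|\xi\|_{L^2(\mu)}^2+\tau^2/8\big)^{1/2}+\mathcal E\Big].$$
By density, this holds for all $\xi\in L^2(\mu)$, all Borel $g$ with $|g|\le1/2$, and all $\tau\ge0$.

Take $g$ as in the statement, changing the sign of $g_2$ if needed so that $B_\mu(g)\le0$. Choose $\xi=-\nabla V_\mu$ and $\tau=4|B_\mu(g)|$. Then $\mathcal E=0$ by (2), and the result follows. ∎

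**Theorem 2.4.** *For every $\mu\in\mathcal X$, we have $|\partial L|_{\mathcal X}(\mu)\ge\|\nabla V_\mu\|$.*

1. *For $\mathcal X=\mathcal M$, equality implies that $\mu$ is neutral. The converse holds if $\mu\in\mathcal M^{\rm Leb}$.*
2. *For $\mathcal X=\mathcal M^{\rm Leb}$, equality holds if and only if $\mu$ is transitive.*

*Proof.* **Part 1: necessity.** Proposition 2.3 gives the inequality. In the first case, equality forces $B_\mu(g)=0$ for all bounded $g$. Test this with products of a function of $s$ and members of a countable dense family of continuous functions of $\omega$. It follows that, for a.e. $s$, $\beta_\mu^s$ vanishes $\mu^s\otimes\mu^s$-a.e., and hence on the support.

In the second case, equality forces $B_\mu(g-\bar g)=0$ for all bounded $g$. By (2), this is the same condition for the kernel $\beta_\mu^s(\omega,\omega')-v_\mu(s,\omega)+v_\mu(s,\omega')$.

**Part 2: reduction of the converse.** Let $\mu\in\mathcal M^{\rm Leb}_{R-1}$ be neutral in the first case and transitive in the second. It is transitive in both. Let $\nu\in\mathcal X$ satisfy $W=W_2(\mu,\nu)\le1$, and let $\gamma$ be optimal.

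With $P$ the projection onto $\bar B(0,R)$, apply $(s',\omega')\mapsto(c_\nu(s'),P\omega')$ to the second variable of $\gamma$. This gives a coupling $\tilde\gamma$ of $\mu$ with some $\tilde\nu\in\mathcal M_R^{\rm Leb}$, and $\|\tilde\gamma\|\le2W$ by (6). Since
$$\int_{|\omega|>R}(1+|\omega|^2)\,d\nu\le CW^2,$$
Assumption 1, Grönwall's lemma and (6) give $|L(\nu)-L(\tilde\nu)|\le CW^2$. Furthermore,
$$\Big|\int\langle\nabla V_\mu(z),z'-z\rangle\,d\tilde\gamma\Big|\le\|\nabla V_\mu\|\,W,$$
because $\partial_sV_\mu=0$ $\mu$-a.e. in the first case and $c_\nu={\rm id}$ in the second. By Proposition 2.2, it now suffices to prove that $Q_\mu(\nu)=o(W)$ for $\nu\in\mathcal M_R^{\rm Leb}$.

**Part 3: the area term at a transitive parameter.** Fix $\eta>0$. By Lusin's theorem, there is a compact set $E$ with $\mu(E^c)\le\eta$, on which $v_\mu$ is continuous, and such that the transitivity identity holds for all $(s,\omega),(s,\omega'')\in E$. Choose a smooth $\chi$, bounded independently of $\eta$, with $|\chi-v_\mu|\le\eta$ on $E$. Set
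$$b^r(\omega,\omega'')=\beta^r_\mu(\omega,\omega'')-\chi(r,\omega)+\chi(r,\omega''),\qquad K(r,\omega)=\int b^r(\omega,\omega'')\,d(\nu^r-\mu^r)(\omega'').$$
All the measures $\nu^r-\mu^r$ have mass zero, so replacing $\beta$ by $b$ does not change $Q_\mu(\nu)$. For an optimal $\gamma$, we obtain
$$2Q_\mu(\nu)=\int\!\!\int_{s'}^1\big(K(r,\omega')-K(r,\omega)\big)\,dr\,d\gamma-\int\!\!\int_s^{s'}K(r,\omega)\,dr\,d\gamma .$$
The functions $(s,\omega)\mapsto\int_s^1\nabla_\omega K(r,\omega)\,dr$ are equi-Lipschitz on $[0,1]\times\bar B(0,R)$. By narrow convergence, they tend to zero pointwise as $W\to0$. They therefore tend to zero uniformly, and the first term is $o(W)$.

For the second term, compactness provides $\delta>0$ such that $|b^r(\omega,\omega'')|\le3\eta$ whenever
$$(s,\omega)\in E,\qquad|r-s|\le\delta,\qquad\operatorname{dist}((r,\omega''),E)<\delta .$$
Let $m(r)\le2$ be the $(\mu^r+\nu^r)$-mass of the points $\omega''$ violating the last condition. Then $\int m\le2\eta+W^2/\delta^2$.

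If $(s,\omega)\in E$ and $|s-s'|\le\delta$, we have $|K(r,\omega)|\le6\eta+Cm(r)$ between $s$ and $s'$, and we apply (3). The other pairs have $\gamma$-mass at most $\eta+W^2/\delta^2$, and for them we use $|K|\le C$ and Cauchy–Schwarz. The second term is thus at most
$$CW\big(\eta+(\eta+W^2/\delta^2)^{1/2}\big),$$
with $C$ independent of $\eta$. Let $W\to0$ and then $\eta\to0$. ∎

**Remark 2.5.** If $\mu$ is not neutral, no constant $C$ makes the semiconvexity inequality
$$L(\nu)\ge L(\mu)+\int\langle\nabla V_\mu(z),z'-z\rangle\,d\gamma-CW_2(\mu,\nu)^2$$
hold for all $\nu\in\mathcal M$ and optimal $\gamma$. Indeed, it would imply $|\partial L|_{\mathcal M}(\mu)\le\|\nabla V_\mu\|$.

## 3 Gradient flow dynamics

We use three facts about absolutely continuous curves in $\mathcal P_2(\mathbb R^{1+q})$.

- **(A1)** There is a tangent field $\xi_t$ with $\partial_t\mu_t+\operatorname{div}(\xi_t\mu_t)=0$ and $\|\xi_t\|_{L^2(\mu_t)}=|\mu_t'|$. It is the only velocity field lying, for a.e. $t$, in the $L^2(\mu_t)$-closure of gradients of test functions [AGS08, Thm. 8.3.1, Prop. 8.4.5].
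- **(A2)** For a.e. $t$, if $\gamma_h$ optimally couples $\mu_t$ and $\mu_{t+h}$, the law of $(z,(z'-z)/h)$ under $\gamma_h$ converges in $W_2$ to $({\rm id},\xi_t)_\#\mu_t$ [AGS08, Prop. 8.4.6].
- **(A3)** A narrowly continuous solution of a continuity equation with square integrable velocity is the family of time marginals of a random integral curve of that velocity [AGS08, Thm. 8.2.1].

### 3.1 Characterization of curves of maximal slope

Although the area term contributes to the slope, it disappears along a curve at almost every time.

**Lemma 3.1** (Chain rule). *Let $(\mu_t)$ be absolutely continuous in $(\mathcal M,W_2)$. At almost every $t$ where $L(\mu_t)$ is differentiable, its derivative is $\langle\nabla V_{\mu_t},\xi_t\rangle_{L^2(\mu_t)}$.*

*Proof.* It suffices to consider each closed set $I_R=\{t:\mu_t\in\mathcal M_R\}$, $R\in\mathbb N$. For $t<t'$ in $I_R$, Lemma 2.1 gives
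$$\|X_{\mu_{t'}}-X_{\mu_t}\|_{L^2}\le C\int_t^{t'}|\mu'|.$$
Interpolating affinely on the gaps of $I_R$ produces an absolutely continuous curve in the Hilbert space $L^2(0,1;\mathcal H)$. Such a curve is differentiable almost everywhere.

Take a non-isolated $t\in I_R$ at which it is differentiable and (A2) holds. Let $h\to0$ with $t+h\in I_R$, and set $Y_h=X_{\mu_{t+h}}-X_{\mu_t}$. Then $Y_h/h$ converges strongly in $L^2$. The derivatives $Y_h'$ are bounded and $Y_h\to0$ uniformly, so $Y_h'\rightharpoonup0$. Hence $Q_{\mu_t}(\mu_{t+h})=o(h)$.

After division by $h$, the linear term of Proposition 2.2 converges to $\langle\nabla V_{\mu_t},\xi_t\rangle$. This follows from (A2) on approximating $\nabla V_{\mu_t}$ in $L^2(\mu_t)$ by bounded continuous fields. ∎

**Proposition 3.2.** *A curve starting at $\mu_0\in\mathcal M^{\rm Leb}$ is a curve of maximal slope in $\mathcal M$ (resp. $\mathcal M^{\rm Leb}$) if and only if it is a weak solution and $\mu_t$ is neutral (resp. transitive) for a.e. $t$.*

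*Proof.* By Lemma 3.1, the inequality in Definition 1.2 reads
$$\|\xi_t+\nabla V_{\mu_t}\|^2_{L^2(\mu_t)}+\Big(|\partial L|^2_{\mathcal X}(\mu_t)-\|\nabla V_{\mu_t}\|^2\Big)\le0 .$$
By Theorem 2.4, both terms are non-negative, so both vanish. This gives (W) and the condition on $\mu_t$. The marginal is constant by (2). Since $\int_0^T|\mu_t'|^2dt\le2L(\mu_0)$, we may apply (A3). Together with (1), it bounds the supports uniformly on $[0,T]$.

Conversely, a weak solution stays in some $\mathcal M_R^{\rm Leb}$ and has bounded velocity. Thus $\mu_t$ and $L(\mu_t)$ are Lipschitz in $t$. Mollifying $x_{\mu_t}$ and $p_{\mu_t}$ in $s$ shows that $\nabla V_{\mu_t}$ is an $L^2(\mu_t)$-limit of smooth gradients. By (A1) and Lemma 3.1,
$$\tfrac d{dt}L(\mu_t)=-\|\nabla V_{\mu_t}\|^2=-|\mu_t'|^2 .$$
Theorem 2.4 concludes. ∎

### 3.2 Free depth marginal

When all displacements in depth are allowed, steepest descent never uses any of them.

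**Theorem 3.3.** *Let $\mu_0\in\mathcal M^{\rm Leb}$ and $T>0$. A curve of maximal slope in $\mathcal M$ starting from $\mu_0$ exists on $[0,T]$ if and only if $\mathsf S_t\mu_0$ is neutral for every $t\in[0,T]$. In that case it is unique and equals $\mathsf S_t\mu_0$.*

*Proof.* At a neutral parameter, $\partial_sV_\mu=0$ $\mu$-a.e., so the velocities in (W) and (C) agree. Proposition 3.2 therefore gives the statement with "almost every $t$" in place of "every $t$". Along the conditional flow, neutrality is the vanishing of
$$\int_0^1\!\!\iint\beta^s_{\mu_t}\big(\Theta_t(s,\omega),\Theta_t(s,\omega')\big)^2\,d\mu_0^s(\omega)\,d\mu_0^s(\omega')\,ds,$$
which is continuous in $t$. ∎

### 3.3 Fixed depth marginal

In $\mathcal M^{\rm Leb}$, the last continuity argument is unavailable. A $W_2$-continuous curve might immediately separate the neurons into very thin layers, and so be transitive at all positive times. We exclude this by showing that the populations of a cycle can only overtake one another in one direction, and therefore cannot separate.

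**Theorem 3.4.** *If $\mu_0\in\mathcal M^{\rm Leb}$ is cyclic, no curve of maximal slope in $\mathcal M^{\rm Leb}$ starts from $\mu_0$, for any $T>0$.*

*Proof.* Suppose $(\mu_t)$ is such a curve. By Proposition 3.2 and (A3), $\mu_t$ is the law at time $t$ of a random path $(S_t,\Theta_t)$ with bounded velocity $-\nabla V_{\mu_t}$. Moreover, $\mu_t$ is transitive for a.e. $t$.

**Part 1: populations with the same depth profile.** By continuity of $\beta_{\mu_0}$ and a countable covering argument, we can find $c>0$, a closed interval $I\subset[0,1]$, a set $E\subset I$ of positive measure, and closed balls $U_j$ indexed by $j\in\mathbb Z/k\mathbb Z$, such that
$$\beta_{\mu_0}^s\ge2c\ \text{ on }U_j\times U_{j+1}\ \text{ for }s\in I,\qquad\mu_0^s(U_j)\ge c\ \text{ for }s\in E .$$
Weight the paths by $\mathbf 1_E(S_0)\mathbf 1_{U_j}(\Theta_0)/\mu_0^{S_0}(U_j)$, and call $\mu_{j,t}$ the resulting time marginals. They satisfy $\mu_{j,t}\le\mu_t/c$ and solve the continuity equation with velocity $-\nabla V_{\mu_t}$.

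Let $M_j(t,r)=\mu_{j,t}\{s\le r\}$. These functions are Lipschitz on $[0,T]\times\mathbb R$, with
$$\partial_sM_j=\rho_j:=\mu_{j,t}^s(\Omega),\qquad\partial_tM_j=-\int v_{\mu_t}\,d\mu^s_{j,t},\qquad M_j(0,s)=|E\cap(-\infty,s]| .$$
They equal $0$ for $s\le0$ and $|E|$ for $s\ge1$.

The velocity is bounded and $\beta$ is jointly continuous. Hence there is $t_0>0$ such that $\beta^s_{\mu_t}\ge c$ on $\operatorname{supp}\mu^s_{j,t}\times\operatorname{supp}\mu^s_{j+1,t}$ for $t\le t_0$ and a.e. $s$. Transitivity then gives, a.e. on $[0,t_0]\times\mathbb R$,
$$\begin{aligned}J_j&:=\partial_tM_j\,\partial_sM_{j+1}-\partial_sM_j\,\partial_tM_{j+1}\\&=-\iint\big(v_{\mu_t}(s,\omega)-v_{\mu_t}(s,\omega')\big)\,d\mu^s_{j,t}(\omega)\,d\mu^s_{j+1,t}(\omega')\ \le\ -c\,\rho_j\rho_{j+1}.\end{aligned}\tag{10}$$

**Part 2: the populations stay ordered.** Put $D=(M_j-M_{j+1})^+$. In distributions,
$$\partial_t(D^2\,\partial_sM_{j+1})-\partial_s(D^2\,\partial_tM_{j+1})=2DJ_j .$$
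This is immediate for smooth functions, and it extends to Lipschitz ones by mollification. Since $D(0,\cdot)=0$, integrating and using (10) gives
$$\int D(t,s)^2\,\partial_sM_{j+1}(t,s)\,ds\le0\qquad(t\le t_0).$$
Thus $M_{j+1}(t,\cdot)$ is constant on each component of the open set $\{D(t,\cdot)>0\}$. On such a component, $D(t,\cdot)$ would be positive, non-decreasing, and zero at the right endpoint. There is therefore no such component, and $M_j\le M_{j+1}$.

**Part 3: contradiction.** Going around the cycle, all the $M_j$ coincide on $[0,t_0]\times\mathbb R$. Then $J_1=0$ and $\rho_1=\rho_2$, so (10) forces $\rho_1=0$. But $\int\rho_1\,ds=|E|>0$. ∎

Cyclicity cannot be replaced by non-neutrality. The next example also shows that, when steepest descent does move neurons in depth, it need not be unique.

**Example 3.5.** Take $n=2$, $q=N=1$ and the input $0$. Let
$$\phi(\omega,x)=\big(\chi(\omega),\,(1-\chi(\omega))x_1\big),$$
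where $\chi:\mathbb R\to[0,1]$ is smooth, equals $0$ near $0$, and equals $1$ near $1$. Let $\ell=1+x_2$ for $x_2\ge-1/2$. Then $\beta(1,0)=1$, and $\nabla_\omega V$ vanishes at $\omega=0,1$.

Parameters with $\mu^s=\rho\,\delta_1+(1-\rho)\delta_0$ are transitive, and for them (W) is Burgers' equation
$$\partial_t\rho+\partial_s(\rho(1-\rho))=0 .$$
Start from $\rho=\mathbf 1_{[0,1/2]}$, keep it stationary until any time $t_0<1/2$, and then open the fan
$$\rho=\frac12-\frac{s-1/2}{2(t-t_0)},\qquad|s-\tfrac12|\le t-t_0 .$$
By Proposition 3.2, all these solutions are curves of maximal slope in $\mathcal M^{\rm Leb}$ on $[0,1/2]$. They are non-neutral for $t>t_0$.

### 3.4 Uniqueness and stability of weak solutions

We now drop the requirement of maximal slope and consider (W) alone. Let $\mathcal G_R\subset\mathcal M_R^{\rm Leb}$ be the set of width-one parameters for which $\theta$ is Lipschitz.

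This set is $W_2$-dense in $\mathcal M_R^{\rm Leb}$. To see it, cut $[0,1]$ into short intervals and approximate the average layer on each by a finitely supported measure. Let $\theta$ visit its atoms on subintervals of the corresponding lengths, and mollify.

**Theorem 3.6.** *Let $R\ge1$ and $T>0$.*

*(i) For $\mu_0,\nu_0\in\mathcal M_R^{\rm Leb}$ and $t\le T$, we have $W_2(\mathsf S_t\mu_0,\mathsf S_t\nu_0)\le C(R,T)\,W_2(\mu_0,\nu_0)$.*

*(ii) For $\mu_0\in\mathcal G_R$, the curve $\mathsf S_t\mu_0$ is the unique weak solution starting from $\mu_0$.*

*Consequently, $\mathsf S_t$ is the unique continuous extension to $\mathcal M_R^{\rm Leb}$ of the solution map of (W) on $\mathcal G_R$.*

*Proof.* **Part 1: stability.** Transport an optimal coupling $\gamma$ of $\mu_0$ and $\nu_0$ by the two characteristic flows. Its squared cost becomes
$$e(t)=\int\big(|s-s'|^2+|\Theta_t(z)-\Theta_t'(z')|^2\big)\,d\gamma\ \ge\ W_2(\mu_t,\nu_t)^2 .$$
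By Lemma 2.1, the two velocities differ by at most
$$C\big(|s-s'|+|\Theta_t-\Theta'_t|+\|X_{\nu_t}(s)-X_{\mu_t}(s)\|+W_2(\mu_t,\nu_t)\big).$$
By the same lemma, this has $L^2(\gamma)$-norm at most $C\sqrt{e(t)}$. Hence $\dot e\le Ce$, which proves (i).

**Part 2: uniqueness.** The conditional flow from $\mu_0\in\mathcal G_R$ keeps width one. It is therefore neutral and solves (W).

Let $(\mu_t)$ be any weak solution, represented by $(S_t,\Theta_t)$ as in (A3). Starting from the Lipschitz function that defines $\mu_0$, solve
$$\partial_t\theta_t(s)=-\nabla_\omega V_{\mu_t}(s,\theta_t(s)).$$
The field is continuous in $t$, locally Lipschitz in $(s,\omega)$ uniformly in $t$, and satisfies (1). So $\theta_t$ is bounded and Lipschitz in $s$, uniformly on $[0,T]$. It follows that $D_t=|\Theta_t-\theta_t(S_t)|$ satisfies
$$\dot D_t\le C(D_t+|\dot S_t|),\qquad D_0=0 .$$
Antisymmetry gives $|\beta(\omega,\omega')|\le C|\omega-\omega'|$ on the supports. By (2),
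$$\mathbb E|\dot S_t|^2\le C\int_0^1\!\!\iint|\omega-\omega'|^2\,d\mu_t^s(\omega)\,d\mu_t^s(\omega')\,ds\le C\,\mathbb E D_t^2 .$$
Grönwall's lemma gives $D_t=0$, and then $\dot S_t=0$. Thus $(\mu_t)$ solves (C). ∎

We call a weak solution $(\mu_t)$ *unstable* if there is a sequence $\mu_0^k\to\mu_0$ in some $(\mathcal M_R^{\rm Leb},W_2)$, each term having a unique weak solution $(\mu_t^k)$, such that $\liminf_kW_2(\mu_t^k,\mu_t)>0$ for some $t$.

**Corollary 3.7.** *Every weak solution starting in $\mathcal M^{\rm Leb}$ and different from the conditional flow is unstable. Moreover, for $\mu\in\mathcal M_R^{\rm Leb}$ and either choice of $\mathcal X$,*
$$\liminf_{\nu\in\mathcal M_R^{\rm Leb},\ W_2(\nu,\mu)\to0}|\partial L|_{\mathcal X}(\nu)=\|\nabla_\omega V_\mu\| .$$

*Proof.* For the first claim, approximate $\mu_0$ in $\mathcal G_R$ and apply Theorem 3.6. For the second, Theorem 2.4 gives $|\partial L|_{\mathcal X}(\nu)\ge\|\nabla_\omega V_\nu\|$, with equality on the dense set $\mathcal G_R$. The right-hand side is continuous by Lemma 2.1. ∎

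The quantity $\|\nabla_\omega V_\mu\|$ is the local slope for the conditional distance [BPV24, §3.3]. The conditional slope is thus the lower semicontinuous envelope of the Wasserstein slope on $\mathcal M_R^{\rm Leb}$.

## 4 The case of SHL residuals

We now take $\omega=(u,w,b)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and
$$\phi(\omega,x)=u\,\sigma(\langle w,x\rangle+b),\qquad\ell(x,y)=\tfrac12|x-y|^2 .$$
The inputs $x^i$ are distinct. The activation $\sigma$ is real-analytic, is not a polynomial, and has a bounded derivative. Examples are $\tanh$, $\cos$, GeLU and Swish. Assumption 1 holds, and the points $x^i_\mu(s)$ are distinct at every depth by uniqueness for the forward equation.

**Lemma 4.1.** *Let $U\subset\Omega$ be open and non-empty. Linear combinations of the fields $\phi(\omega,\cdot)$, $\omega\in U$, realize any prescribed values and differentials at $N$ distinct points.*

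*Proof.* Suppose a linear functional of these values and differentials vanishes on $\phi(\omega,\cdot)$ for all $\omega\in U$. By analyticity, it does so for all $\omega\in\Omega$. For a non-polynomial $C^1$ activation, these fields span a dense subspace of $C^1$ on compact sets [Pin99, Thm. 4.1]. The functional is therefore zero. ∎

**Theorem 4.2.** *Let $\mu_0\in\mathcal M^{\rm Leb}$ satisfy $L(\mu_0)>0$. Assume that, for a.e. $s$, $\operatorname{supp}\mu_0^s$ contains a fixed open ball $U$ centered at a point with $u=0$. Then, for every $T>0$:*

1. *no curve of maximal slope starts from $\mu_0$, either in $\mathcal M$ or in $\mathcal M^{\rm Leb}$;*
2. *every weak solution starting from $\mu_0$ is unstable.*

*Proof.* **Part 1: a cycle of length four.** Since $L(\mu_0)>0$, some block $p^j_{\mu_0}$ never vanishes. Fix $s$. By Lemma 4.1, $\beta^s_{\mu_0}$ is not identically zero on the span of the $f_\omega$, $\omega\in U$. Hence there are $\omega,\omega'\in U$ with $\beta^s_{\mu_0}(\omega,\omega')>0$.

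Let $\check\omega\in U$ be obtained from $\omega$ by changing the sign of $u$, so that $f_{\check\omega}=-f_\omega$. Then
$$\beta(\omega,\omega')=\beta(\omega',\check\omega)=\beta(\check\omega,\check\omega')=\beta(\check\omega',\omega)>0 .$$
Thus $\mu_0$ is cyclic, and in particular not neutral. Theorems 3.3 and 3.4 apply.

**Part 2: the conditional flow is not a weak solution.** By Corollary 3.7, this will prove the second claim. Suppose $\mu_t=\mathsf S_t\mu_0$ solves (W) on $[0,T]$. Then $\partial_s(v_{\mu_t}\mu_t)=0$ in distributions. Since the supports are compact, $v_{\mu_t}\mu_t=0$ for a.e. $t$.

For a.e. $(t,s)$, we thus have $\beta^s_{\mu_t}(f_\omega,F^s_{\mu_t})=0$ for all $\omega$ in the open set $\Theta_t(s,U)$. Apply Lemma 4.1 with zero values and arbitrary differentials. This gives
$$p^i_{\mu_t}(s)\otimes\dot x^i_{\mu_t}(s)=0\qquad\text{for every }i .$$
Each output $x^i_{\mu_t}(1)$ therefore belongs to $\{y^i,x^i\}$. By continuity in $t$, the outputs are constant, and so is the risk.

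The dissipation identity for (C) now gives $\|\nabla_\omega V_{\mu_0}\|=0$. Hence $V_{\mu_0}=\langle u,\nabla_uV_{\mu_0}\rangle$ vanishes on $[0,1]\times U$. Lemma 4.1 yields $p_{\mu_0}=0$, contradicting $L(\mu_0)>0$. ∎

The theorem covers weights drawn uniformly from a centered box or from a truncated centered Gaussian. Its hypotheses also hold on a $d$-dense subset of the parameters with positive risk, since one can mix any such parameter with a small multiple of one of these initializations.

**Identity initialization.** The FixUp initialization considered in [BPV24] has $u=0$ and is neutral. It loses this property during any initial period of training.

**Proposition 4.3.** *Let $\sigma=\tanh$ and $\mu_0={\rm Leb}\otimes\delta_0\otimes m$, where the support of $m$ is compact with non-empty interior. If $L(\mu_0)>0$, no curve of maximal slope in $\mathcal M$ starts from $\mu_0$.*

*Proof.* At $\mu_0$, the states and adjoint variables are constant in depth, with $p^i=(x^i-y^i)/N$. For $\vartheta=(w,b)$, write $\sigma_i(\vartheta)$ and $\sigma'_i(\vartheta)$ for the values of $\sigma$ and $\sigma'$ at $\langle w,x^i\rangle+b$. Set $G=\sum_ip^i\sigma_i$.

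The conditional characteristic starting at $(0,\vartheta)$ satisfies $u_t/t\to-G(\vartheta)$ and $\vartheta_t\to\vartheta$ as $t\to0$. Suppose a curve of maximal slope exists. By Theorem 3.3, $\mathsf S_t\mu_0$ is neutral for all small $t$. Dividing this condition by $t^2$ and letting $t\to0$ shows that
$$H(\vartheta,\tilde\vartheta)=\langle\tilde w,G(\vartheta)\rangle\sum_i\langle p^i,G(\tilde\vartheta)\rangle\,\sigma_i(\vartheta)\,\sigma_i'(\tilde\vartheta)$$
is symmetric on $(\operatorname{supp}m)^2$. By analyticity, it is symmetric everywhere.

Choose $j$ with $p^j\ne0$. By Lemma 4.1 and analyticity, there is $\vartheta$ with $G(\vartheta)\ne0$ and $\sigma_j(\vartheta)\ne0$. Choose a vector $e$ that is orthogonal neither to $G(\vartheta)$ nor to any $x^i-x^j$ with $i\ne j$. Take
$$\tilde\vartheta=(\kappa e,\ c-\kappa\langle e,x^j\rangle),\qquad\kappa\to\infty .$$
Then $H(\tilde\vartheta,\vartheta)$ stays bounded, whereas
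$$H(\vartheta,\tilde\vartheta)/\kappa\to\langle e,G(\vartheta)\rangle\,\sigma_j(\vartheta)\,\sigma'(c)\,\big(|p^j|^2\sigma(c)+c_0\big),$$
with $c_0$ independent of $c$. The limit is non-zero for a suitable $c$, which contradicts symmetry. ∎

## 5 Conclusion

For SHL residuals with weights spread around the origin, conditioning on depth is needed for steepest descent to exist. The Wasserstein slope includes a gain from fine rearrangements that no curve can sustain, and fixing the depth marginal does not repair this. The conditional theory can nevertheless be recovered from $W_2$ alone. Its slope is the relaxed Wasserstein slope, and its flow is the continuous extension of the Wasserstein flow of width-one networks.

Several points remain outside our results.

- We work with compactly supported weights and bounded depth densities. Untruncated Gaussian initializations would require moment versions of the estimates of Section 2.
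- Nonexistence is proved for curves of maximal slope with respect to the local slope. For the initializations of Theorem 4.2, we prove that weak solutions of (W) are unstable, but we do not decide whether they exist.
- In $\mathcal M^{\rm Leb}$, we do not settle existence for general non-cyclic initializations, including FixUp. We also do not identify the limits of minimizing movements from cyclic ones.
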